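\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Out}{\mathcal{O}}

\title{The Limits of Non Iterative Outlier Identification for Robust PCA: A Tight Memory Trade-off in the Uniform Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several fast methods for robust PCA score each data point by one scan of the other points. We determine how many inliers such methods need when a scan has $M$ bits of memory. We work in the noiseless uniform model: $N$ points in $\mathbb{R}^n$ arrive in random order, about $k$ of them are uniform on a random subspace of dimension $r$, and the rest are uniform on the sphere. Suppose that $r/n\to\rho\in(0,1)$, $\log N\ll n\le N^{o(1)}$ and $n^6\le M\le N$. Then, up to a factor $N^{o(1)}$, the threshold is
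\[
k^*=\min\{(N/M)^{\rho},\ N^{1/2}M^{-1/4}\}.
\]
Above it, a parameter free rule with one pass labels every point correctly with high probability. This rule uses exhaustive search. Below it, no rule does better than guessing, even with all parameters known, unlimited computation and any fixed number of passes. The lower bound is unconditional. It follows from a general memory lower bound for rare mixture components, whose only hypothesis on the component is an $L^p$ bound on the joint density of boundedly many of its samples.
\end{abstract}

\section{Introduction}
Robust PCA in the outlier model asks which of $N$ points in $\mathbb{R}^n$ lie in an unknown subspace \cite{overview}. Many methods for this problem are iterative and must be told the rank or the outlier fraction. Menon and Kalyani \cite{roma} proposed an alternative called ROMA. It scans the data once for each point, records the smallest angle that the point makes with the others, and compares this angle with a threshold depending only on $n$ and $N$. The maximum coherence of \cite{heckel}, the score of Coherence Pursuit \cite{cop} and the angle counts of \cite{roma} are computed in the same way.

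This leaves open what the approach can achieve. A scan could use the coordinates of the points as well as their angles. It could also keep a much larger summary, use the true parameters, or read the data several times. In this paper we find the best possible performance of all such rules in the data model of \cite{roma}, at rank proportional to the dimension.

\subsection{Related work}
Sufficient conditions for removing uniform outliers are given in \cite{roma,heckel,cop,sc,dpcp}. Hardt and Moitra \cite{hm} proved hardness below the inlier fraction $r/n$, for worst case data and under the Small Set Expansion hypothesis. For random data, hardness is often predicted by low degree polynomials. Jia and Vijayaraghavan \cite{jv} showed that this prediction fails in one model of robust subspace recovery, which is a reason to look for unconditional bounds. The exponent $\min\{\rho,1/2\}$, to which our threshold reduces for small memory, corresponds to the detection boundary of Cai, Jeng and Jin \cite{cjj} for scalar Gaussian mixtures with unequal variances.

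The closest memory lower bounds are those for the needle problem \cite{lz,mic} and their extension to planted structures by Garg, Hastings, Pabbaraju and Sharan \cite{ghps}. For a model like ours, they give a bound of the form $PM\gtrsim N/k^2$ for detecting $k$ planted samples in $P$ passes. They concern an algorithm that starts with no planted sample in hand. A rule that is scoring an inlier does have one, and Theorem \ref{tupper} shows that it can beat this bound when $\rho<1/2$. When $\rho>1/2$ and $M=N^\lambda$ with $0<\lambda<1$, our lower bound is polynomially stronger than $k\gtrsim\sqrt{N/M}$, and it also applies to detection. On the other hand, those works allow many passes and we allow a fixed number. Memory bounds for non-Gaussian component analysis appear in \cite{dh,mst}.

Our proof adapts the decomposition of branching programs by Forbes and Kelley \cite{fk}, and uses the density restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}. An induction on passes was used for learning problems by Lyu, Tal, Wu and Yang \cite{ltwy}. The algorithm draws on three known ideas: looking for inliers among the neighbours of a point \cite{napsac}, recognizing them by a linear dependence \cite{hm}, and fitting a model to a sketch of moments \cite{sketch}.

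\subsection{Motivation and proposed approach}
Without a resource limit, $r+1$ inliers suffice, since they form the only small linearly dependent set. Memory is the resource that separates a scan from such a global search. Let $k$ be the expected number of inliers, let $r/n\to\rho\in(0,1)$ with $n\gg\log N$, and put
\begin{equation}\label{ekstar}
k^*=\min\{(N/M)^{\rho},\ N^{1/2}M^{-1/4}\}.
\end{equation}
For any fixed $\eta>0$ we prove the following.
\begin{itemize}
\item[i] If $k\le N^{-\eta}k^*$ and the outliers are uniform, no rule with $M$ bits and a fixed number of passes can tell an inlier from an outlier. Nor can it estimate the subspace, even from a fixed number of labelled inliers (Theorem \ref{tlower}).
\item[ii] If $n^6\le M\le N$ and $k\ge n^5N^\eta k^*$, a parameter free rule with one pass identifies noiseless inliers exactly among uniform outliers (Theorem \ref{tupper}). The two bounds have the same exponent when $n=N^{o(1)}$.
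\item[iii] For $\rho\le1/2$, this exponent is attained by keeping only the points at the smallest angles. The same rule then finds almost all inliers among structured outliers, provided these are in general position and independent of the subspace.
\item[iv] The lower bound follows from a theorem about arbitrary mixture models (Theorem \ref{tgeneral}).
\end{itemize}
The main new tool is Lemma \ref{llevel}. It bounds how much of each term in the expansion of a likelihood ratio can survive compression to $M$ bits.

\section{Problem setup and notations}
Let $\sigma$ be the uniform distribution on $\mathbb{S}^{n-1}$. For a subspace $V$, let $\Pi_V$ be its orthogonal projector and $\mu_V$ the uniform distribution on its unit sphere. The subspace $\U$ is drawn uniformly among those of dimension $r$. Start with unit vectors $o_1,\dots,o_N$. Each index is placed in the inlier set $\In$ independently with probability $\epsilon$, and otherwise in the outlier set $\Out$. We observe $x_1,\dots,x_N$, where $x_i=o_i$ for $i\in\Out$ and the other $x_i$ are independent draws from $\mu_\U$. Write $k=\epsilon N$.

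\begin{Assumption}[Unstructured outliers]\label{a1}
The $o_i$ are drawn from $\sigma$, independently of each other and of everything else.
\end{Assumption}
This is Assumption 1 of \cite{roma}, with independent labels in place of a fixed number of inliers.

\begin{Assumption}[Structured outliers]\label{a2}
The $o_i$ are fixed in advance, and any $n$ or fewer of them have Gram determinant at least $N^{-16n}$.
\end{Assumption}
This allows clusters, and is used only in Theorem \ref{tupper}.

\begin{definition}[Scanner]
A $(P,M)$-scanner reads a sequence of points $P$ times in the same order. It has at most $2^M$ states, one of which is initial. Its new state is an arbitrary measurable function of the pass, the position, the old state and the current point. Its output is its final state.
\end{definition}

\begin{definition}[Pointwise algorithm]
A pointwise $(P,M)$-algorithm labels each $x_i$ by running a $(P,M)$-scanner on the other points. The scanner, and the map from its output to the label, may depend measurably on $i$ and on the exact value of $x_i$. The algorithm is \emph{non iterative} if $P=1$. The set of indices that it labels as inliers is $\hat\In$.
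\end{definition}

Randomness independent of the data is allowed and is not charged to memory. ROMA and the rule of \cite{heckel} are non iterative with one bit. Thresholding a Coherence Pursuit score or an angle count takes $O(\log N)$ bits at polynomial precision. Steps that compare the scores of different points, such as the second stage of \cite{roma}, are outside the definition.

\begin{definition}[\cite{roma}]
An algorithm has the outlier identification property OIP($\alpha$) if $\Prob(\hat\In\subseteq\In)\ge1-\alpha$. It has the exact recovery property ERP($\alpha$) if $\Prob(\hat\In=\In)\ge1-\alpha$.
\end{definition}

Throughout, $N$ is sufficiently large, $n/\log N\to\infty$, and $r/n\to\rho\in(0,1)$. The letters $C$ and $j_0$ denote constants that may increase from line to line. They depend only on quantities declared to be fixed.

\section{Algorithm and features}
\subsection{Basic principle and description}
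Suppose that $x_i$ is an inlier. Its $K$ nearest points lie in a double cap of $\sigma$-measure about $K/N$. The same cap has $\mu_\U$-measure about $(K/N)^\rho$. So these points include many inliers once $k\gg(N/K)^\rho$, and a linear dependence reveals them. This gives the first term of (\ref{ekstar}).

For the second term, let $m$ be the largest odd integer with $\binom{n+2m}{2m}\le M/n^3$. For a subspace $V$ of dimension $d<n$, put
\[
\phi_V(x)=\Big(\frac{\|\Pi_Vx\|^2-d/n}{1-d/n}\Big)^m.
\]
This polynomial equals $1$ on the sphere of $V$. For $d=r$, its standard deviation under $\sigma$ is roughly $M^{-1/4}$. The empirical moments of degree at most $2m$ fit in memory and determine $\sum_j\phi_V(x_j)$ for every $V$ at once. The true subspace stands out when $k\gg N^{1/2}M^{-1/4}$.

Algorithm 1 runs both searches. To \emph{round} means to round each number to accuracy $N^{-40n}$. A set of at most $n$ points is \emph{flat} if the Gram determinant of the rounded points is at most $N^{-33n}$. Let $\mathcal V_d$ be a fixed $1/n$-net of the $d$-dimensional subspaces, in the operator norm of their projectors. By the volume bound we may take $|\mathcal V_d|\le(3n)^{n^2}\le e^{n^3}$.

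\begin{algorithm}[h]
\caption{Nearest angles and moments}
\textbf{Input:} the point $x_i$, a stream of the other points, and the budget $M$.
\begin{enumerate}
\item Over the whole stream, keep the $K=\lfloor M/n^3\rfloor$ points with the smallest acute angles to $x_i$.
\item Over the first half, sum the rounded values of every monomial of degree at most $2m$.
\item At the midpoint, for each $1\le d<n$, choose $\hat V_d\in\mathcal V_d$ to maximize $\sum_j\phi_V(x_j)$, as computed from these sums.
\item Over the second half, keep for each $d$ the $n$ points nearest to $\hat V_d$.
\end{enumerate}
Points are rounded before they are ranked, and are kept with their indices.\\
\textbf{Output:} inlier if $x_i$ and some distinct kept points form a minimal flat set, and outlier otherwise.
\end{algorithm}

\subsection{Feature - Parameter free}
The algorithm uses only $n$, $N$ and the available memory. It does not use $r$ or $\epsilon$.

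\subsection{Feature - Bounded memory}
Let $n^6\le M\le N$. A kept point takes $O(n^2\log N)=o(n^3)$ bits, and at most $K+n^2$ points are kept. There are at most $M/n^3$ sums of $O(n\log N)$ bits each. The subspaces $\hat V_d$ take $O(n^4)$ bits. The total is $o(M)$, so Algorithm 1 is a pointwise $(1,M)$-algorithm. Step 3 and the output step are exhaustive searches, and we do not claim polynomial running time.

\section{Theoretical analysis}
This section has three aims:
\begin{itemize}
\item[i] to give the guarantees of Algorithm 1,
\item[ii] to prove a memory lower bound for general mixtures,
\item[iii] to deduce that Algorithm 1 has the optimal exponent.
\end{itemize}
We begin with the joint law of a few inliers. Let $\mathcal H_V$ be the uniform distribution on the $r$-dimensional subspaces containing $V$.

\begin{lemma}\label{lgeom}
Fix integers $s\ge0$ and $j\ge1$, and fix $p$ with $1<p<1/(1-\rho)$. If $\dim V=s$ and $\U\sim\mathcal H_V$, then $\E\,\mu_\U^{\otimes j}$ has a density with respect to $\sigma^{\otimes j}$ whose $L^p$ norm is at most $C$.
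\end{lemma}
\begin{proof}
Consider one inlier $y$ when $\U\sim\mathcal H_V$ and $\dim V=a$ is fixed. If $a=0$, its law is $\sigma$. Otherwise, both its law and $\sigma$ are invariant under the orthogonal maps preserving $V$. Each is therefore determined by the law of $z=\|\Pi_Vy\|^2$, which is $\mathrm{Beta}(\frac a2,\frac{r-a}2)$ for the inlier and $\mathrm{Beta}(\frac a2,\frac{n-a}2)$ under $\sigma$. Write $b(u)=\mathrm B(\frac a2,\frac{u-a}2)$, with $\mathrm B$ the beta function. Then $y$ has density
\[
\ell_V(y)=\frac{b(n)}{b(r)}(1-z)^{-(n-r)/2}.
\]
Since $b(u)\sim\Gamma(a/2)(u/2)^{-a/2}$,
\[
\int\ell_V^p\,d\sigma=\frac{b(n)^{p-1}\,b(n-p(n-r))}{b(r)^p}\longrightarrow\Big(\frac{\rho^p}{1-p(1-\rho)}\Big)^{a/2}.
\]
This integral depends on $V$ only through $a$. By invariance, the law of $\U$ given $y$ is $\mathcal H_{V+\mathbb Ry}$. The joint density of $j$ inliers is thus a product of $j$ factors of this form. Integrate its $p$th power one variable at a time, starting with the last.
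\end{proof}

\subsection{Guarantees for the algorithm}
\begin{theorem}\label{tupper}
Fix $\eta>0$ and let $n^6\le M\le N$. Algorithm 1 has the following properties.
\begin{itemize}
\item[a)] Under Assumption \ref{a1} or \ref{a2}, it has OIP($1/N$) for every $\epsilon$.
\item[b)] Under Assumption \ref{a1}, it has ERP($2/N$) if $k\ge n^5N^\eta k^*$.
\item[c)] Under Assumption \ref{a2}, suppose that $k\ge n^5N^\eta(N/M)^\rho$. With probability $1-o(1)$, the accepted points include all but an $o(1)$ fraction of the inliers, and their span is $\U$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{appupper}.
\end{proof}

\subsection{A memory lower bound for general mixtures}\label{sgeneral}
In this subsection $(\Omega,\sigma)$ is any probability space. Fix $1<p<\infty$ and put
\[
h=M^{1-1/p}N^{1/p},\qquad\Lambda=\max\{h,\ N^{1/2}M^{1/4}\}.
\]

\begin{theorem}\label{tgeneral}
Fix $p$, $P$ and $\eta>0$. There are $j_0$ and $C$ with the following property. Let $\mu$ be a random probability measure on $\Omega$ such that $\E\,\mu^{\otimes j_0}$ has a density $L\in L^p(\sigma^{\otimes j_0})$. Suppose that $M\ge\log^2N$ and $\epsilon\Lambda\le N^{-\eta}$. Let a $(P,M)$-scanner read at most $N$ independent samples. Let $\mathsf Q_\mu$ be the law of its output when the samples come from $(1-\epsilon)\sigma+\epsilon\mu$, and $\mathsf Q_\sigma$ the law when they come from $\sigma$. Then
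\[
\E_\mu\,d_{TV}(\mathsf Q_\mu,\mathsf Q_\sigma)\le CN^{-\eta/2}\|L\|_p.
\]
\end{theorem}

By conditioning on its randomness, we may take the scanner to be deterministic. It then has finitely many transition maps, each with finitely many values, and these generate a finite partition of $\Omega$. Passing to this partition replaces $L$ by a conditional expectation, which does not increase its norm. Atoms of $\sigma$-measure zero have $\mu$-measure zero almost surely. So we may assume that $\Omega$ is finite and $\sigma>0$. No constant will depend on $\Omega$.

Identify $\mu$ with its density, and put $\Delta=\mu-1$. We allow the law of $\mu$ to be any finite positive measure $w$ on probability densities. For $u\in\Omega^j$ and $y\in\Omega^a$, define
\[
L_j^w(u)=\int\prod_{l\le j}\mu(u_l)\,dw,\qquad[w]_j=\|L_j^w\|_p,\qquad dw_y=\prod_{l\le a}(1+\mu(y_l))\,dw.
\]
The total mass of $w$ is $[w]_0$. The sequence $[w]_j$ is nondecreasing, because $L_{j-1}^w$ is a marginal of $L_j^w$. The measure $w_y$ absorbs the factors $|\Delta(y_l)|\le1+\mu(y_l)$. Expanding its product gives
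\begin{equation}\label{etilt}
\big(\E_{y\sim\sigma^{\otimes a}}[w_y]_j^p\big)^{1/p}\le2^a[w]_{j+a}.
\end{equation}

In the rest of this subsection and in Appendix \ref{applevel}, $\E$ and $\Prob$ refer to $x\sim\sigma^{\otimes N}$. For a function $F(x,\mu)$ and a map $\tau(x)$, put
\[
\|F\|_\tau=\E\,\big|\E[F\mid\tau]\big|,\qquad\|F\|_{\tau,w}=\int\|F\|_\tau\,dw.
\]
These seminorms can only increase when $\tau$ is refined.

\begin{lemma}\label{llevel}
Fix integers $t,c\ge1$ and a number $\kappa>0$, and let $M\ge\log^2N$. Let $I_1,\dots,I_t\subseteq[N]$ be disjoint and put $Z_l=\sum_{i\in I_l}\Delta(x_i)$. For every $w$ and every map $\tau$ with at most $2^{cM}$ values,
\[
\|Z_1\cdots Z_t\|_{\tau,w}\le CN^\kappa\Lambda^t\,[w]_{j_0}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{applevel}.
\end{proof}

For $I\subseteq[N]$, the likelihood ratio of $x_I$ is
\[
W(I)=\prod_{i\in I}(1+\epsilon\Delta(x_i))=\sum_{l\ge0}E_l(I),\qquad E_l(I)=\epsilon^l\sum_{S\subseteq I,\,|S|=l}\ \prod_{i\in S}\Delta(x_i).
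\]
Write $W_{\ge t}(I)=\sum_{l\ge t}E_l(I)$. Colour $I$ uniformly at random with $l$ colours. An $l$-set receives all colours with probability $l!/l^l$. Hence $E_l(I)$ is $\epsilon^ll^l/l!$ times the average of $Z_1\cdots Z_l$, formed from the colour classes.

Now assume $\epsilon\Lambda\le N^{-\eta}$, and use Lemma \ref{llevel} with $\kappa=\eta/2$. For disjoint sets $I^{(v)}$ and fixed degrees $l_v$ with sum $t\ge1$, we get
\begin{equation}\label{elevel}
\Big\|\prod_vE_{l_v}(I^{(v)})\Big\|_{\tau,w}\le CN^{-t\eta/2}[w]_{j_0}.
\end{equation}
This holds for any $\tau$ with at most $2^{cM}$ values, however it is computed. The scanner structure is needed only for the terms of unbounded degree.

\begin{lemma}\label{ltrunc}
Fix $P\ge0$, $c\ge1$ and $D>0$. Let $M\ge\log^2N$ and $\epsilon\Lambda\le N^{-\eta}$. There is a constant $t\ge1$ such that, for every $w$, every interval $I\subseteq[N]$ and every $(P,cM)$-scanner on $x_I$ with output $\tau$,
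\[
\|W_{\ge t}(I)\|_{\tau,w}\le CN^{-D}[w]_{j_0}.
\]
\end{lemma}
\begin{proof}
We use induction on $P$, for all $c$, $D$ and $w$ at once. If $P=0$, then $\tau$ is constant and $\E W_{\ge1}(I)=0$, so $t=1$ works.

Let $P\ge1$ and $t=\lceil2(D+1)/\eta\rceil$. Group the sets $S$ by their $t$th smallest element, as in \cite{fk}:
\begin{equation}\label{efk}
W_{\ge t}(I)=\sum_{i\in I}R_i\,W(I_{>i}),\qquad R_i=E_{t-1}(I_{<i})\,E_1(\{i\}).
\end{equation}
Fix $i$. Let $x'$ be the points up to and including $x_i$, and $x''$ the later points. Let $\pi$ list the states just after $x_i$ in passes $1,\dots,P$, and the states at the ends of passes $1,\dots,P-1$.

A level set of $\pi$ prescribes how $x'$ acts on certain states and how $x''$ acts on certain states. It is therefore a rectangle $\mathcal A\times\mathcal B$. On this rectangle $\tau$ is a function of $x''$ alone. Since $W\ge0$,
\begin{equation}\label{erect}
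\|R_iW(I_{>i})\|_\tau\le\sum_{\mathcal A\times\mathcal B}\big|\E[R_i1_{\mathcal A}]\big|\ \E[W(I_{>i})1_{\mathcal B}]=\|R_iW(I_{>i})\|_\pi.
\end{equation}

For fixed $x'$, the map $\pi(x',\cdot)$ is the output of a $(P-1,2PcM)$-scanner on $x''$. This scanner simulates the original one, applies the known action of $x'$ between passes, and keeps the list. Apply the induction hypothesis with $D+t+1$ in place of $D$, and call the resulting degree $t'$.

We have $|R_i|\le\sum_S\prod_{l\in S}(1+\mu(x_l))$, where $S$ runs over at most $N^t$ sets of $t$ positions in $x'$. Refine $\pi$ by $x'$, and use the induction hypothesis for each measure $w_{x_S}$. By (\ref{etilt}),
\[
\|R_iW_{\ge t'}(I_{>i})\|_{\pi,w}\le\sum_S\E_{x'}\|W_{\ge t'}(I_{>i})\|_{\pi(x',\cdot),\,w_{x_S}}\le CN^{-D-1}[w]_{j_0}.
\]
The remaining terms are $R_iE_l(I_{>i})$ with $l<t'$. Each has a fixed degree of at least $t$, and $\pi$ has at most $2^{2PcM}$ values. By (\ref{elevel}), their seminorms $\|\cdot\|_{\pi,w}$ sum to at most $CN^{-D-1}[w]_{j_0}$. Insert both bounds in (\ref{erect}) and sum over $i$ in (\ref{efk}).
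\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{tgeneral}}]
Let $w$ be the law of $\mu$, let $I$ be the positions read, and let $\tau$ be the output. Take $t$ from Lemma \ref{ltrunc} with $D=\eta$. Then
\[
2\,\E_\mu d_{TV}(\mathsf Q_\mu,\mathsf Q_\sigma)=\|W(I)-1\|_{\tau,w}\le\sum_{1\le l<t}\|E_l(I)\|_{\tau,w}+\|W_{\ge t}(I)\|_{\tau,w}.
\]
Apply (\ref{elevel}) to the sum and Lemma \ref{ltrunc} to the last term.
\end{proof}

\subsection{Optimality of the algorithm}
\begin{theorem}\label{tlower}
Fix $P$ and $\eta>0$. Under Assumption \ref{a1}, let $1\le M\le N$ and $0<k\le N^{-\eta}k^*$.
\begin{itemize}
\item[a)] For every pointwise $(P,M)$-algorithm and every $i$,
\[
\big|\Prob(i\in\hat\In\mid i\in\In)-\Prob(i\in\hat\In\mid i\in\Out)\big|\le CN^{-\eta/4}.
\]
In particular, if the algorithm has OIP($\alpha$), then $\E|\hat\In\cap\In|\le(\alpha+o(1))k$.
\item[b)] Fix $s\ge0$, $\delta>0$ and $D>0$. Suppose that $s$ additional independent inliers are given exactly and are not charged to memory. Run a $(P,M)$-scanner that may depend on them. Let $\hat\U$ be an $r$-dimensional subspace computed from them and the output. Then
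\[
\Prob\big(\operatorname{tr}(\Pi_{\hat\U}\Pi_\U)\ge(\rho+\delta)r\big)\le CN^{-D}.
\]
\end{itemize}
\end{theorem}
A subspace chosen without seeing the data already has overlap $(\rho+o(1))r$. Since $D$ is arbitrary, part b) also rules out polynomially many separate runs on the same data.

\begin{proof}
Choose $p>1$ with $\rho-\eta/2<1-1/p<\rho$, and increase $M$ to $\lceil\log^2N\rceil$ if it is smaller. Then
\[
\epsilon\Lambda=k\max\{(M/N)^{1-1/p},\ M^{1/4}N^{-1/2}\}\le N^{-\eta/2}.
\]
So Section \ref{sgeneral} applies with $\eta/2$ in place of $\eta$, and Lemma \ref{lgeom} applies to this $p$. Condition on the randomness of the algorithm.

Part a): The point $x_i$ has law $\sigma$ under either label. Given $x_i=y$, the subspace has law $\mathcal H_{\mathbb Ry}$ if $i\in\In$, and $\mathcal H_{\{0\}}$ if $i\in\Out$. Given also $\U$, the other points are independent draws from $(1-\epsilon)\sigma+\epsilon\mu_\U$. Apply Theorem \ref{tgeneral} and Lemma \ref{lgeom} to the scanner attached to $(i,y)$. In both cases its output law is within $CN^{-\eta/4}$ of its output law on uniform data. Integrating over $y$ proves the first claim. Finally, OIP($\alpha$) gives $\Prob(i\in\hat\In\mid i\in\Out)\le\alpha/(1-\epsilon)$, and $\epsilon\to0$.

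Part b): Condition on the $s$ given inliers, and let $\mathcal E$ be the event in the statement. It depends only on the output and on $\U$. By Lemmas \ref{lgeom} and \ref{ltrunc}, the part $W_{\ge t}$ of the likelihood ratio contributes at most $CN^{-D}$ to its probability. The other part satisfies
\[
|W-W_{\ge t}|\le\sum_{|S|<t}\ \sum_{A\subseteq S}\ \prod_{i\in A}\mu(x_i).
\]
It thus contributes at most $CN^t\max_{|A|<t}\Prob(\mathcal E\mid\In=A)$.

Given $\In=A$ and all observed points, $\hat\U$ is determined and $\U\sim\mathcal H_V$, where $V$ is spanned by $a=s+|A|$ inliers. For a unit vector $v$, the quantity $\|\Pi_\U v\|^2-\|\Pi_Vv\|^2$ is stochastically dominated by $\mathrm{Beta}(\frac{r-a}2,\frac{n-r}2)$. It exceeds $\rho+\delta/2$ with probability $e^{-\Omega(n)}$. Sum over an orthonormal basis of $\hat\U$. The trace is at most $a+(\rho+\delta/2)r$, except with probability $e^{-\Omega(n)}$. This proves b), because $n/\log N\to\infty$.
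\end{proof}

Theorems \ref{tupper} and \ref{tlower} together give the trade-off.

\begin{corollary}
Under Assumption \ref{a1}, let $n=N^{o(1)}$, $M=\lfloor N^\lambda\rfloor$ and $k=N^\theta$, with $\lambda,\theta\in(0,1)$ fixed. Put
\[
\theta^*=\min\Big\{\rho(1-\lambda),\ \frac12-\frac\lambda4\Big\}.
\]
If $\theta>\theta^*$, Algorithm 1 has ERP($2/N$). If $\theta<\theta^*$ and $P$ is fixed, every pointwise $(P,M)$-algorithm with OIP($o(1)$) accepts only $o(k)$ inliers in expectation.
\end{corollary}

For $\rho\le1/2$, the first term of $\theta^*$ is always the smaller. The proof of Theorem \ref{tupper} attains that term with step 1 and the output step alone.

\subsection{Impact of noise}
\begin{remark}
Theorem \ref{tlower} remains true if independent Gaussian noise is added to the points and they are normalized again, because a scanner can add this noise itself. Theorem \ref{tupper} is proved only for noiseless inliers.
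\end{remark}

\section{Conclusion}
We found the exponent of the number of inliers that pointwise outlier identification needs in the noiseless uniform model, for proportional rank and $\log N\ll n\le N^{o(1)}$. Neither knowledge of the parameters nor a fixed number of extra passes improves it. For $\rho\le1/2$, it is attained by keeping the points at the smallest angles. We have not determined the threshold for a growing number of passes, for noisy inliers, or for a single scanner that starts without an inlier. The exact dependence on $n$ when $n$ is a power of $N$ is also open.

\appendices
\section{Proof of Lemma \ref{llevel}}\label{applevel}
Replacing $M$ by $cM$ multiplies $\Lambda$ by at most $c$, so we assume $c=1$. We first separate the points that $\tau$ may be said to store from the rest, using the partition of \cite{gpw}.

\begin{lemma}\label{lcells}
There is a partition of $\Omega^N$ refining $\tau$ that consists of regular cells and of other cells of total probability at most $2^{-M}$. Each regular cell $\xi$ has a set $J\subseteq[N]$ such that
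\begin{itemize}
\item[a)] $x_J$ is constant on $\xi$, $|J|\le2M$, and $\Prob(\xi\mid x_J)\ge2^{-2M}$ at that constant value;
\item[b)] for $B\cap J=\emptyset$, the law of $x_B$ given $\xi$ has density at most $2^{|B|}$.
\end{itemize}
\end{lemma}
\begin{proof}
Treat each level set of $\tau$ separately. Let $\mathcal X$ be its remaining part. While $\Prob(\mathcal X)>2^{-2M}$, choose a maximal set $J$ for which some value $z$ satisfies
\[
\Prob(x_J=z\mid\mathcal X)\ge2^{|J|}\,\Prob(x_J=z).
\]
The empty set qualifies, so $J$ exists. Remove $\xi=\mathcal X\cap\{x_J=z\}$ as a regular cell. Then $1\ge\Prob(\xi\mid x_J=z)\ge2^{|J|-2M}$, which gives a). If b) failed for $B$, then $J\cup B$ would qualify. Each of the at most $2^M$ level sets leaves probability at most $2^{-2M}$.
\end{proof}

Write $\E'$ for expectation restricted to regular cells, without normalization. Let $\sum_{A}^{(a)}$ denote the sum over the $a$-element subsets of $J$. Suppose that functions $\Psi_A(x)\ge0$, indexed by all $a$-element subsets of $[N]$, satisfy $\|\Psi_A\|_p\le\psi$. H\"older's inequality gives
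\begin{equation}\label{eholder}
\E'\sum\nolimits_A^{(a)}\Psi_A\le(2M)^{a(1-1/p)}(N^a\psi^p)^{1/p}\le(2h)^a\psi.
\end{equation}
This controls the stored points.

For the other points, fix a regular cell $\xi$ and a set $\beta\subseteq[t]$ of size $j$. Let $B$ run over $\prod_{l\in\beta}(I_l\setminus J)$. For a function $g$ on $\Omega^j$, let $g^\circ$ be obtained by subtracting the $\sigma$-mean in each coordinate in turn. Define $F_\beta\in L^2(\sigma^{\otimes j})$, depending on $\xi$, by
\[
\langle F_\beta,g\rangle=\E\Big[\sum_Bg^\circ(x_B)\ \Big|\ \xi\Big].
\]
Put
\[
\Phi_\beta=\langle F_\beta,\mu^{\otimes j}\rangle=\E\Big[\prod_{l\in\beta}\ \sum_{i\in I_l\setminus J}\Delta(x_i)\ \Big|\ \xi\Big],\qquad\Phi_\emptyset=1.
\]

\begin{lemma}\label{lfree}
Let $q=\min\{p,2\}$. Then $|\langle F_\beta,g\rangle|\le C(M^{1-1/q}N^{1/q})^j\|g\|_q$ for every $g$.
\end{lemma}
\begin{proof}
Let $\tilde x\sim\sigma^{\otimes N}$ be independent of $x$. Let $d_B$ be the integral of $g$ against $\bigotimes_{i\in B}(\delta_{x_i}-\delta_{\tilde x_i})$. Its mean over $\tilde x$ is $g^\circ(x_B)$. Put $Y=(\sum_B|d_B|^q)^{1/q}$ and $R=Y^{-1}\sum_Bd_B$, with $R=0$ if $Y=0$. Thus $\langle F_\beta,g\rangle=\E[RY\mid\xi]$.

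Keep $J$ fixed and work first under the product measure. Exchanging $x_i$ and $\tilde x_i$ preserves this measure, and changes the sign of $d_B$ exactly when $i\in B$. So the law of $R$ is a mixture of laws of polynomials $\sum_Bc_B\prod_{i\in B}\zeta_i$, where the $\zeta_i$ are independent signs and $\sum_B|c_B|^q\le1$.

The coefficients with $|c_B|>M^{-j/q}$ have $\ell_1$ norm at most $M^{j(1-1/q)}$. The others have $\ell_2$ norm at most $M^{j/2-j/q}$. By hypercontractivity \cite[Theorem 9.21]{od}, a polynomial $f$ of degree $j$ in independent signs satisfies $\|f\|_{2M}\le(2M)^{j/2}\|f\|_2$. Hence $\|R\|_{2M}\le CM^{j(1-1/q)}$.

The variable $R$ does not involve $x_J$. By Lemma \ref{lcells} a), conditioning on $\xi$ at most doubles its $L^{2M}$ norm. By Lemma \ref{lcells} b), $\E[Y^q\mid\xi]\le CN^j\|g\|_q^q$. Since $2M\ge q/(q-1)$, H\"older's inequality finishes the proof.
\end{proof}

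\begin{proof}[\textbf{Proof of Lemma \ref{llevel}}]
Refine $\tau$ by Lemma \ref{lcells}. By H\"older's inequality and (\ref{etilt}), the cells that are not regular contribute at most $(2N)^t2^{-M(1-1/p)}[w]_t\le C[w]_t$. On a regular cell,
\[
\E[Z_1\cdots Z_t\mid\xi]=\sum_{\beta\subseteq[t]}\Phi_\beta\prod_{l\notin\beta}\ \sum_{i\in I_l\cap J}\Delta(x_i).
\]
It is therefore enough to prove, for $|\beta|=j$, that
\begin{equation}\label{egoal}
\E'\sum\nolimits_A^{(t-j)}\int|\Phi_\beta|\,dw_{x_A}\le CN^\kappa\Lambda^t[w]_{j_0}.
\end{equation}

\emph{The case $p\le2$.} The integral equals $\langle F_\beta,g\rangle$ with $g=\int\operatorname{sgn}(\Phi_\beta)\mu^{\otimes j}dw_{x_A}$. Since $|g|\le L_j^{w_{x_A}}$, Lemma \ref{lfree} bounds it by $Ch^j[w_{x_A}]_j$. Now (\ref{eholder}) and (\ref{etilt}) give (\ref{egoal}).

\emph{The case $p>2$.} Lemma \ref{lfree} gives $\|F_\beta\|_2\le C(NM)^{j/2}$. Used directly, this would lose a factor $M^{j/4}$. We remove the loss by a recursion for
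\[
X(j,a)=\Lambda^{-2j-a}\max_{|\beta|=j}\ \E'\sum\nolimits_A^{(a)}\int\Phi_\beta^2\,dw_{x_A},
\]
where $0\le j\le t$ and $a\ge0$ is any fixed integer. Since $p>2$,
\[
\int\Phi_\beta^2\,dw_y=\langle F_\beta\otimes F_\beta,L_{2j}^{w_y}\rangle\le\|F_\beta\|_2^2\,[w_y]_{2j}.
\]
Also $\sqrt{NM}\le N\Lambda$. Hence (\ref{eholder}) and (\ref{etilt}) give the crude bound
\begin{equation}\label{ecrude}
X(j,a)\le CN^{2j}[w]_{2j+a}.
\end{equation}
We claim that for $j\ge1$,
\begin{equation}\label{erec}
X(j,a)\le C[w]_{2j+a}+C\sum_{v=1}^j\sqrt{X(j,a+v)\,X(j-v,a+v)}.
\end{equation}

To prove this, define for every $a$-element set $A\subseteq[N]$
\[
T_A=\prod_{l\in\beta}\ \sum_{i\in I_l\setminus A}\Delta(x_i),\qquad G_A=\int T_A\,\mu^{\otimes j}\,dw_{x_A}\in L^2(\sigma^{\otimes j}).
\]
These are defined without reference to the cells. On a regular cell with $A\subseteq J$,
\[
\Phi_\beta=\E[T_A\mid\xi]-\sum_{\emptyset\ne\gamma\subseteq\beta}\Phi_{\beta\setminus\gamma}\prod_{l\in\gamma}\ \sum_{i\in(I_l\cap J)\setminus A}\Delta(x_i).
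\]
Multiply by $\Phi_\beta$ and integrate against $w_{x_A}$:
\begin{equation}\label{esplit}
\int\Phi_\beta^2\,dw_{x_A}\le\|F_\beta\|_2\,\E\big[\|G_A\|_2\mid\xi\big]+\sum_{\emptyset\ne\gamma\subseteq\beta}\ \sum_{\substack{A'\subseteq J\setminus A\\|A'|=|\gamma|}}\int|\Phi_\beta\Phi_{\beta\setminus\gamma}|\,dw_{x_{A\cup A'}}.
\end{equation}
We apply $\E'\sum_A^{(a)}$ to both sides.

For the first term, fix $x_A$. Then $G_A(u)=\sum_BH(x_B,u)$, where now $B\in\prod_{l\in\beta}(I_l\setminus A)$ and
\[
H(z,u)=\int\Delta^{\otimes j}(z)\,\mu^{\otimes j}(u)\,dw_{x_A}.
\]
The kernel $H$ has mean zero in each coordinate of $z$, and $\|H\|_p\le2^j[w_{x_A}]_{2j}$. By the Marcinkiewicz--Zygmund inequality, a sum of at most $N$ independent copies of a centred variable has $L^p$ norm at most $C\sqrt N$ times that of one copy. Apply this to each of the $j$ disjoint index sets in turn. Then integrate over $u$ and $x_A$, using (\ref{etilt}):
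\[
\big(\E\|G_A\|_2^p\big)^{1/p}\le\big(\E\|G_A\|_p^p\big)^{1/p}\le CN^{j/2}[w]_{2j+a}.
\]
By (\ref{eholder}), the first term of (\ref{esplit}) contributes at most
\[
C(NM)^{j/2}N^{j/2}h^a[w]_{2j+a}\le C\Lambda^{2j+a}[w]_{2j+a}.
\]

For the second term, let $|\gamma|=v$. Each subset of $J$ of size $a+v$ occurs as $A\cup A'$ at most $2^{a+v}$ times. By Cauchy--Schwarz, this $\gamma$ contributes at most
\[
C\sqrt{\Lambda^{2j+a+v}X(j,a+v)}\ \sqrt{\Lambda^{2(j-v)+a+v}X(j-v,a+v)}.
\]
The powers of $\Lambda$ combine to $\Lambda^{2j+a}$. This proves (\ref{erec}).

Call $e\ge0$ \emph{admissible for $j$} if, for every $a$, there are $C$ and $j_0$ with $X(j,a)\le CN^e[w]_{j_0}$. We show by induction on $j$ that every $e>0$ is admissible. For $j=0$, this is (\ref{ecrude}). Suppose that it holds below $j$, and that $e$ is admissible for $j$. By (\ref{erec}), so is $(e+e')/2$ for every $e'>0$. Starting from $e=2j$, finitely many repetitions reach any positive exponent.

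Finally, by Cauchy--Schwarz, the left side of (\ref{egoal}) is at most $\Lambda^t\sqrt{X(j,t-j)X(0,t-j)}$. This proves (\ref{egoal}).
\end{proof}

\section{Proof of Theorem \ref{tupper}}\label{appupper}
We use the following facts about a uniform unit vector $u\in\mathbb R^d$.
\begin{itemize}
\item[(F1)] For $d\ge2$ and $0<z<1$, we have $(1-z)^{d/2}/(2d)\le\Prob(u_1^2\ge z)\le2e^{-dz/2}$. The upper bound is \cite[Lemma 2.2]{ball}. The lower bound holds because the density of $u_1^2$ at $v$ is at least $(1-v)^{(d-3)/2}/\pi$.
\item[(F2)] For every subspace $V$, the variable $\|\Pi_Vu\|^2$ differs from its mean by more than $v$ with probability at most $2e^{-dv^2/C}$. Its $2m$th central moment is thus at most $(Cm/d)^m$. This is concentration for Lipschitz functions on the sphere \cite{ver}.
\item[(F3)] $\E|u_1|^{-1/2}\le2d^{1/4}$. Indeed, write a standard Gaussian vector as $g=\|g\|u$, and use $\E|g_1|^{-1/2}<2$ and $\E\|g\|^{-1/2}\ge d^{-1/4}$.
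\end{itemize}

\begin{lemma}\label{lflat}
Under either assumption, with probability at least $1-1/N$, the minimal flat sets are exactly the sets of $r+1$ inliers.
\end{lemma}
\begin{proof}
A Gram determinant is the product of the squared distances from each vector to the span of the earlier ones. For at most $n$ independent uniform vectors, (F3) gives $\E\det^{-1/4}\le(2n^{1/4})^n\le N^n$. So the determinant is below $N^{-16n}$ with probability at most $N^{-3n}$. There are at most $N^n$ nonempty sets of size at most $n$. Thus uniform $o_i$ satisfy Assumption \ref{a2}, except with probability $N^{-2n}$.

Condition on such $o_i$ and on $\In$. Take at most $n$ points, at most $r$ of them inliers, and list the outliers first. Let $V$ be the span of the inliers listed so far. Given these, the component in $V^\perp$ of the next inlier is $\omega v$. Here $v$ is uniform on the sphere of $V^\perp$ and independent of $\omega$. The length $\omega$ stochastically dominates $|u_1|$ for a uniform unit vector $u\in\mathbb R^r$.

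Choose a unit vector $e$ orthogonal to all the earlier points. The next distance is at least $\omega|\langle v,e\rangle|$, so by (F3) its conditional moment of order $-1/2$ is at most $4\sqrt n\le N$. Markov's inequality and the same union bound show that all these sets have determinant at least $N^{-32n}$, except with probability $N^{-2n}$. A set with more than $r$ inliers has determinant zero.

Rounding changes a Gram matrix by at most $3n^{3/2}N^{-40n}$ in norm. It therefore changes the determinant by at most $3n^{5/2}(n+1)^{n-1}N^{-40n}\le N^{-37n}$. So a set of at most $n$ points is flat exactly when it has more than $r$ inliers.
\end{proof}

On the event of Lemma \ref{lflat}, no outlier is accepted. This proves part a). On the same event, an inlier is accepted whenever its scanner keeps at least $r$ other inliers. We now condition on $i\in\In$ and bound the probability that this fails.

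\emph{Nearest angles.} Suppose that $k\ge n^5N^\eta(N/M)^\rho$. Put $z=\frac2n\log(N^{1+\eta/2}/K)$, so that $z\to0$. By (F1), the expected number of outliers with $\langle x_i,x_j\rangle^2\ge z$ is at most $2KN^{-\eta/2}$. This holds under either assumption, because $x_i$ is uniform and independent of the $o_j$. Under Assumption \ref{a1}, the Chernoff bound shows that there are fewer than $K/2$ such outliers, except with probability $e^{-\Omega(n)}$. Under Assumption \ref{a2}, Markov's inequality gives the same conclusion, except with probability $4N^{-\eta/2}$.

Given $\U$ and $x_i$, the number of other inliers with $\langle x_i,x_j\rangle^2\ge z+1/n$ is binomial. By (F1), its mean is at least
\[
\frac k2\cdot\frac{(1-z-1/n)^{r/2}}{2r}\ge\frac kn\Big(\frac K{N^{1+\eta/2}}\Big)^\rho N^{-o(1)}\ge2n.
\]
So there are at least $n$ of them, except with probability $e^{-\Omega(n)}$. If step 1 keeps all of them, we are done. Otherwise, all $K$ points kept in step 1 have $\langle x_i,x_j\rangle^2\ge z$, since rounding errors are $o(1/n)$. More than $K/2\ge n$ of these are then inliers.

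\emph{Moments.} Suppose that Assumption \ref{a1} holds and $k\ge n^5N^\eta N^{1/2}M^{-1/4}$. We have $(1+\frac n{2m})^{2m}\le\binom{n+2m}{2m}\le N$ and $n/\log N\to\infty$. Hence $m=o(\log N)$, and $C^m=N^{o(1)}$. By the maximality of $m$,
\[
\frac M{n^3}<\binom{n+2m+4}{2m+4}\le n^4\Big(\frac{Cn}m\Big)^{2m}.
\]
Together with (F2), this gives, for every $V\in\mathcal V_r$ and on the unit sphere,
\[
|\phi_V|\le N^{o(1)},\qquad\E_\sigma\phi_V^2\le(Cm/n)^m\le N^{o(1)}n^{7/2}M^{-1/2}.
\]
Condition on $\U$. Let $N_1=\lfloor(N-1)/2\rfloor$ be the length of the first half. The sum of $\phi_V$ over this half has mean
\[
N_1(1-\epsilon)\,\E_\sigma\phi_V+N_1\epsilon\,\E_{\mu_\U}\phi_V,
\]
and the first term is the same for all $V\in\mathcal V_r$. Apply Bernstein's inequality and a union bound over the net. Except with probability $e^{-n}$, every such sum is within
\[
N^{o(1)}\big(n^{13/4}N^{1/2}M^{-1/4}+n^{3/2}\sqrt k+n^3\big)=o(k)
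\]
of its mean. The coefficients of $\phi_V$ have $\ell_1$ norm at most $(Cn^2)^m\le N^n$, so rounding changes each sum by at most $1$.

The net contains a $V$ within $1/n$ of $\U$, and for this $V$ we have $\E_{\mu_\U}\phi_V\ge(1-C/n^2)^m\ge3/4$. Therefore $\E_{\mu_\U}\phi_{\hat V_r}\ge1/2$. Since $m$ is odd, $\phi_{\hat V_r}\le1$. So a set of $\mu_\U$-measure at least $1/4$ has $\phi_{\hat V_r}\ge1/4$, and on this set
\[
\|\Pi_{\hat V_r}x\|^2\ge\frac rn+\frac14\Big(1-\frac rn\Big).
\]
Given $\U$, the second half is independent of $\hat V_r$. Except with probability $e^{-\Omega(n)}$, it contains $n$ inliers that satisfy this inequality. By (F2), except with probability $Ne^{-\Omega(n)}$, none of its outliers satisfies the inequality even with $1/8$ in place of $1/4$. Step 4 then keeps $n$ inliers for $d=r$.

\emph{Parts b) and c).} In part b), one of the two cases above applies. Each inlier fails with probability at most $Ne^{-\Omega(n)}\le N^{-2}$. A union bound and Lemma \ref{lflat} give ERP($2/N$).

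In part c), the expected number of inliers whose scanners keep fewer than $r$ other inliers is $o(k)$. Also $|\In|=(1+o(1))k$ with probability $1-o(1)$. By Markov's inequality and Lemma \ref{lflat}, with probability $1-o(1)$ the algorithm accepts all but an $o(1)$ fraction of the inliers and no outlier. Any $r$ inliers span $\U$ almost surely. \qed

\begin{thebibliography}{99}
\bibitem{overview} G. Lerman and T. Maunu, ``An overview of robust subspace recovery,'' \emph{Proc. IEEE}, 2018.
\bibitem{roma} V. Menon and S. Kalyani, ``Structured and unstructured outlier identification for robust PCA: A non iterative, parameter free algorithm,'' arXiv:1809.04445, 2018.
\bibitem{heckel} R. Heckel and H. B\"olcskei, ``Robust subspace clustering via thresholding,'' \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{cop} M. Rahmani and G. Atia, ``Coherence pursuit: Fast, simple, and robust principal component analysis,'' \emph{IEEE Trans. Signal Process.}, 2017.
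\bibitem{sc} M. Soltanolkotabi and E. J. Cand\`es, ``A geometric analysis of subspace clustering with outliers,'' \emph{Ann. Statist.}, 2012.
\bibitem{dpcp} Z. Zhu, Y. Wang, D. P. Robinson, D. Q. Naiman, R. Vidal and M. C. Tsakiris, ``Dual principal component pursuit: Probability analysis and efficient algorithms,'' arXiv:1812.09924, 2018.
\bibitem{hm} M. Hardt and A. Moitra, ``Algorithms and hardness for robust subspace recovery,'' in \emph{COLT}, 2013.
\bibitem{jv} H. Jia and A. Vijayaraghavan, ``Low-degree method fails to predict robust subspace recovery,'' arXiv:2603.02594, 2026.
\bibitem{cjj} T. T. Cai, X. J. Jeng and J. Jin, ``Optimal detection of heterogeneous and heteroscedastic mixtures,'' \emph{J. R. Stat. Soc. B}, 2011.
\bibitem{lz} S. Lovett and J. Zhang, ``Streaming lower bounds and asymmetric set-disjointness,'' in \emph{FOCS}, 2023.
\bibitem{mic} M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff and J. Zhang, ``A new information complexity measure for multi-pass streaming with applications,'' in \emph{STOC}, 2024.
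\bibitem{ghps} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, ``A unified approach to memory-sample tradeoffs for detecting planted structures,'' arXiv:2603.00770, 2026.
\bibitem{dh} R. Dudeja and D. Hsu, ``Statistical-computational trade-offs in tensor PCA and related problems via communication complexity,'' \emph{Ann. Statist.}, 2024.
\bibitem{mst} ``Memory-sample tradeoffs in high-dimensional statistics,'' arXiv:2612.42591.
\bibitem{fk} M. A. Forbes and Z. Kelley, ``Pseudorandom generators for read-once branching programs, in any order,'' in \emph{FOCS}, 2018.
\bibitem{gpw} M. G\"o\"os, T. Pitassi and T. Watson, ``Query-to-communication lifting for BPP,'' in \emph{FOCS}, 2017.
\bibitem{ltwy} X. Lyu, A. Tal, H. Wu and J. Yang, ``Tight time-space lower bounds for constant-pass learning,'' in \emph{FOCS}, 2023.
\bibitem{napsac} D. R. Myatt, P. H. S. Torr, S. J. Nasuto, J. M. Bishop and R. Craddock, ``NAPSAC: High noise, high dimensional robust estimation,'' in \emph{BMVC}, 2002.
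\bibitem{sketch} R. Gribonval, G. Blanchard, N. Keriven and Y. Traonmilin, ``Compressive statistical learning with random feature moments,'' \emph{Math. Stat. Learn.}, 2021.
\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{ball} K. Ball, ``An elementary introduction to modern convex geometry,'' in \emph{Flavors of Geometry}, 1997.
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\end{thebibliography}
\end{document}
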